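# Convergence of Filtered Fictitious Play by a Coupling Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered fictitious play (FFP) is a learning rule for repeated games in which players see one another's actions through noise. Its main guarantee, due to Chapman, Williamson and Jennings, is that belief revision of precision $\eta$ lets it converge to a $(1-\eta)^{N-1}$–dominant equilibrium. We give a short proof that uses neither stochastic approximation nor differential inclusions. Precision already describes what happens when an equilibrium is played forever, and a coupling transfers this behaviour to the learning process. The proof applies to every finite game and requires no regularity of the filter. Under strict dominance and full–support noise, it shows that every FFP process reaches the equilibrium with positive probability, wherever its beliefs start. Two examples mark the limits of the result.

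## 1 Introduction

Agents that coordinate by fictitious play respond to a record of what the others have done. When this record comes from unreliable sensors, the errors in it persist, and they can make an equilibrium action look unattractive. Chapman, Williamson and Jennings [1] therefore pass each observation through a filter before it enters the record. Their main result [1, Theorem 2] is that in an $N$–player game, a filter with limiting error $\eta$ allows play to converge to a $(1-\eta)^{N-1}$–dominant equilibrium.

The argument in [1] refers back to that paper's analysis of unfiltered play. It approximates the beliefs by a differential inclusion, using the theory of [2, 3], and examines the stationary points. Passing from a stationary point to convergence of the random process takes further work. The usual route is to show that the point is an attractor and that the process can reach its basin [4].

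Our first contribution is a proof that avoids all of these steps. Suppose that the equilibrium is played in every round. Then precision and dominance imply that, in the limit, no player wishes to deviate. Now, beliefs depend only on observations, and noise can make any finite stretch of play look like equilibrium play. If it does so for long enough, the players choose the equilibrium of their own accord, and no more luck is needed. Lemma 1 and Theorem 1 below make up the whole argument.

Our second contribution is to pin down the meaning of "can converge", which [1] leaves informal. We prove convergence with positive probability, and show that almost sure convergence can fail even in a potential game. We also cover the threshold case in which dominance holds with a tie. There we use the vanishing best response tolerances allowed by the framework of [1], and show that they cannot be dropped.

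**Related work:** The closest idea is that of Fudenberg and Kreps [5], who obtain stability of an equilibrium by studying a process in which it is played forever and allowing vanishing suboptimality. Part (ii) of our theorem adapts their device. Convergence with positive probability from every prior has been proved for certain misspecified Bayesian learners [6], and for coarse Q–learning [7, Lemma 4], where an auxiliary law is combined with stochastic approximation. The coin tosses in Lemma 1 are the standard splitting construction of coupling theory (see [8]). Other adaptations of fictitious play to noisy observations appear in [9, 10]. Finally, the Bayesian update of [1] is the recursive mixture estimator of [11], whose consistency is studied in [12]. Our treatment of it builds on the classical martingale property of the reciprocal of the posterior probability of the truth. What we add is the observation that the coupling and the definition of precision suffice for the theorem of [1].

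**Paper structure:** Section 2 fixes notation. Section 3 describes the noise and proves the coupling lemma. Section 4 defines FFP, proves the theorem, applies it to the Bayes filter and gives the two examples. Section 5 closes the paper.

## 2 Preliminaries

We need only approximate best responses and $p$–dominance.

### 2.1 Noncooperative Games and Beliefs

There are $N\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and a reward function $r_i$ on $A=\times_j A_j$, extended to mixed strategies by taking expectations. A *belief state* $\sigma=(\sigma_{ij})_{i\ne j}$ gives each player $i$ a distribution $\sigma_{ij}$ on the actions of each opponent $j$. Belief states form a compact set. We write $\sigma_{-i}$ for the product of the $\sigma_{ij}$ over $j\neq i$. An action $a_i$ is a *$\delta$–best response* if

$$r_i(a_i,\sigma_{-i})\ge \max_{a_i'} r_i(a_i',\sigma_{-i})-\delta .$$

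### 2.2 p–Dominant Equilibria

A pure Nash equilibrium (NE) $a^*$ is *$p$–dominant* [13, 1] if each $a_i^*$ is a best response whenever the opponents' mixed strategies give $a^*_{-i}$ probability at least $p$. The dominance is *strict* if $a_i^*$ is then the only best response.¹ We measure the incentive to deviate by the continuous function

$$g(\sigma)=\max_i\ \max_{a_i\ne a_i^*}\ \big[r_i(a_i,\sigma_{-i})-r_i(a_i^*,\sigma_{-i})\big].$$

For $\delta\ge0$, the inequality $g(\sigma)\le\delta$ makes every $a_i^*$ a $\delta$–best response, and $g(\sigma)<-\delta$ makes it the only one.

> ¹ For a strict NE, dominance can fail to be strict at only one value of $p$. Indeed, let $a^*$ be $p$–dominant and let $\pi_{-i}(a^*_{-i})>p$. For $\lambda<1$ close to 1, each $\pi_j$ is a mixture $(1-\lambda)a_j^*+\lambda\pi'_j$ with $\pi'_{-i}(a^*_{-i})\ge p$. Expanding the product writes the gain from a deviation as an average of nonpositive gains. The gain against $a^*_{-i}$ is negative and has positive weight.

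## 3 Games with Perturbed Observations

In this section we describe the observations, and compare arbitrary play with constant play.

**Definition 1** *In round $t=0,1,\dots$ the players choose $a^t\in A$. A joint observation $y^t=(y^t_{ij})_{i\ne j}$ is then drawn from a finite set $Y$, with $|Y|\ge2$. Its law given $a^t$ and the past is $K(\cdot\mid a^t)$. Here $y^t_{ij}\in A_j$ is what $i$ sees of $j$. The noise has* full support *if*

$$\kappa=\min_{y\in Y,\ a\in A}K(y\mid a)>0 .$$

In [1], an action is reported correctly with probability $1-\varepsilon$ and is otherwise replaced by a uniformly chosen different action. For $0<\varepsilon<1$ this noise has full support, whether reports are drawn independently for each observer or shared among observers. In general $0\le\kappa\le 1/2$.

Let $Q_a$ be the law of the observation sequence when $a$ is played in every round. Now take any rule, possibly randomised, by which the players choose actions given the past. A history $(y^0,\dots,y^{t-1})$ *forces* $a^*$ if the rule always plays $a^t=a^*$ after it.

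**Lemma 1** *Let $T\ge0$, and let $F$ be a measurable set of observation sequences whose initial segments of length at least $T$ all force $a^*$. Then the actual observation sequence lies in $F$ with probability at least $\kappa^T Q_{a^*}(F)$, where $\kappa^0=1$.*

**Proof:** Since $K(y\mid a)\ge\kappa\ge\kappa K(y\mid a^*)$, there are distributions $R(\cdot\mid a)$ such that

$$K(\cdot\mid a)=\kappa K(\cdot\mid a^*)+(1-\kappa)R(\cdot\mid a).$$

Draw a sequence $z$ from $Q_{a^*}$, and independently toss one coin per round, with probability $\kappa$ of heads. Let the players follow their rule. Put $y^t=z^t$ if $a^t=a^*$ or coin $t$ shows heads, and otherwise draw $y^t$ from $R(\cdot\mid a^t)$. As $z^t$ and coin $t$ are independent of $a^t$ and the past, $y^t$ has the required conditional law $K(\cdot\mid a^t)$.

With probability $\kappa^TQ_{a^*}(F)$, the first $T$ coins show heads and $z\in F$. In this event $y^t=z^t$ for $t<T$. If the two sequences agree before some round $t\ge T$, then $a^t=a^*$ is forced, so they also agree in round $t$. By induction, $y=z\in F$. □

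## 4 Filtered Fictitious Play

This section has three parts. The first defines FFP and its precision, the second proves convergence, and the third shows that two natural strengthenings are false.

### 4.1 Filtered Belief Revision

Fix any initial belief state $\sigma^0$, and step sizes $\alpha_t\in(0,1]$ with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. After round $t$, a filter returns a distribution $\phi^t_{ij}$ on $A_j$, computed from $y^t_{ij}$, the current belief and possibly earlier observations. As in [1, (8), (10), (11)], beliefs move towards the filtered estimate:

$$\sigma^{t+1}_{ij}=(1-\alpha_t)\,\sigma^t_{ij}+\alpha_t\,\phi^t_{ij}. \tag{1}$$

In particular, $\sigma^t$ is a function of $(y^0,\dots,y^{t-1})$.

In an *FFP process*, each player in round $t$ chooses an action that is a $\delta_t$–best response to $\sigma^t$. The tolerances $\delta_t\ge0$ are deterministic and tend to zero, as in generalised weakened fictitious play [3], within which [1] places FFP. The choice among such actions is arbitrary and may be random. Exact best responses are the case $\delta_t=0$.

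**Definition 2** *Belief revision has* precision $\eta\in[0,1]$ *if, for every $a\in A$, the following holds $Q_a$–almost surely:*

$$\liminf_{t\to\infty}\ \sigma^t_{ij}(a_j)\ge1-\eta\qquad\text{for all } i\ne j. \tag{2}$$

This is implied by the condition in [1, (9)], that under fixed play the error of the filter's output tends to $\eta$.² Indeed, for any $c<1-\eta$ that condition gives $\phi^t_{ij}(a_j)\ge c$ from some round $s$ on. Then (1) yields

$$c-\sigma^t_{ij}(a_j)\le\prod_{\tau=s}^{t-1}(1-\alpha_\tau)\longrightarrow0 .$$

We say that FFP *converges to* $a^*$ if $a^t=a^*$ in all sufficiently late rounds and (2) holds for $a=a^*$. The true frequencies of play then tend to $a^*$, and the beliefs are asymptotically within $\eta$ of it.

> ² For the step sizes $\alpha_t=(C+t)^{-\rho}$, $0<\rho\le1$, of [1], it is enough to impose the condition on the conditional mean of the output. Since $1/\alpha_{t+1}-1/\alpha_t\le1$, the centred outputs enter $\sigma^{t+1}_{ij}(a_j)$ with weights at most $\alpha_t$, which sum to at most 1. By the Azuma–Hoeffding inequality, their total exceeds $\gamma>0$ in absolute value with probability at most $2e^{-\gamma^2/(2\alpha_t)}$. This is summable, so the total vanishes almost surely.

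### 4.2 Convergence to Nash Equilibrium

We can now prove [1, Theorem 2].

**Theorem 1** *Suppose that belief revision has precision $\eta$, and let $a^*$ be any $(1-\eta)^{N-1}$–dominant equilibrium. Then FFP can converge to $a^*$, in the following senses.*

*(i) If the dominance is strict and the noise has full support, then every FFP process converges to $a^*$ with positive probability.*

*(ii) Without either assumption, for each $\beta\in(0,1)$ some FFP process converges to $a^*$ with probability at least $1-\beta$. Under strict dominance, it can be chosen to use exact best responses from some round on.*

**Proof:** Write $Q=Q_{a^*}$, and let $G$ be the set of observation sequences for which (2) holds with $a=a^*$. Then $Q(G)=1$. Along a sequence in $G$, every limit point $\sigma$ of the beliefs satisfies

$$\sigma_{-i}(a^*_{-i})=\prod_{j\ne i}\sigma_{ij}(a_j^*)\ge(1-\eta)^{N-1}\qquad\text{for all } i .$$

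By compactness and continuity, $\limsup_t g(\sigma^t)$ is the value of $g$ at one of these points. Dominance therefore gives

$$\limsup_{t\to\infty} g(\sigma^t)\le0\quad\text{on } G, \tag{3}$$

with strict inequality under strict dominance.

(i) Since (3) is strict and $\delta_t\to0$, the sets

$$F_T=\{y\in G:\ g(\sigma^t)<-\delta_t\text{ for all }t\ge T\}$$

increase to $G$. Choose $T$ with $Q(F_T)>0$. On $F_T$, each player's only $\delta_t$–best response in every round $t\ge T$ is $a_i^*$. By Lemma 1, the process converges to $a^*$ with probability at least $\kappa^TQ(F_T)>0$.

(ii) By (3), $h_t=\max\{g(\sigma^t),0\}$ tends to zero on $G$. Egorov's theorem states that an almost surely convergent sequence of random variables converges uniformly on some event of probability at least $1-\beta$. Let $F\subseteq G$ be such an event, and put $\delta_t=\sup_F h_t$, so that $\delta_t\to0$. Let each player choose $a_i^*$ whenever it is a $\delta_t$–best response, and any best response otherwise. Every initial segment of a sequence in $F$ then forces $a^*$, and Lemma 1 with $T=0$ gives the claim.

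Under strict dominance, the sets $\{y\in G: h_t=0\text{ for all }t\ge s\}$ increase to $G$. Taking one of them as $F$ makes $\delta_t=0$ for $t\ge s$. □

The process in (ii) may have large tolerances at first. With full–support noise they are not needed for positive probability: if the first $T$ are set to zero, Lemma 1 still gives the bound $\kappa^T(1-\beta)$.

To apply the theorem to a particular filter, one only has to find its precision. Consider the noise of [1], and let $k(y\mid a)$ be the probability that action $a\in A_j$ is seen as $y$. The *Bayes filter* is

$$\phi^t_{ij}(a)=\frac{\sigma^t_{ij}(a)\,k(y^t_{ij}\mid a)}{m_t(y^t_{ij})},\qquad m_t(y)=\sum_{a\in A_j}\sigma^t_{ij}(a)\,k(y\mid a).$$

We exclude $\varepsilon=1-1/|A_j|$, at which observations carry no information.

**Corollary 1** *Suppose that $0<\varepsilon<1$, that $\varepsilon\ne1-1/|A_j|$ for all $j$, and that the initial beliefs have full support. Then Bayesian belief revision has precision 0, and every FFP process using it converges to each strict NE with positive probability.*

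**Proof:** Let $j$ always play $s$, and put $x_t=\sigma^t_{ij}(s)$. With $\alpha=\alpha_t$ and $L=k(y^t_{ij}\mid s)/m_t(y^t_{ij})$, we have $x_{t+1}=x_t(1-\alpha+\alpha L)>0$ and

$$\frac1{1-\alpha+\alpha L}=1-\alpha+\frac\alpha L-\frac{\alpha(1-\alpha)}{1-\alpha+\alpha L}\cdot\frac{(L-1)^2}{L}.$$

Write $E_t$ for expectation given the observations before round $t$. Then $E_t[1/L]=\sum_y m_t(y)=1$. Keeping only the term $y=s$ in the next sum gives

$$E_t\Big[\frac{(L-1)^2}{L}\Big]=\sum_y\frac{(k(y\mid s)-m_t(y))^2}{m_t(y)}\ge\lambda^2(1-x_t)^2,$$

where $\lambda=1-\varepsilon-\varepsilon/(|A_j|-1)\ne0$. Let $c=\min k>0$. Since $1-\alpha+\alpha L\le1/c$ and $x_t\le1$,

$$E_t[1/x_{t+1}]\le 1/x_t-c\lambda^2\alpha_t(1-\alpha_t)(1-x_t)^2 .$$

Thus $1/x_t$ is a nonnegative supermartingale, so it converges almost surely. Taking expectations and summing shows that $\sum_t\alpha_t(1-\alpha_t)(1-x_t)^2$ is almost surely finite. As $\sum_t\alpha_t(1-\alpha_t)=\infty$, the limit of $x_t$ is 1. Finally, a strict NE is strictly 1–dominant, so Theorem 1(i) applies. □

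This gives [1, Corollary 2] in the sense of positive probability. We make no claim of almost sure convergence for the Bayes filter.

### 4.3 Two Counterexamples

The following examples are not needed for the proof. They explain the form of Theorem 1. Both use the noise of [1] with $0<\varepsilon<1/2$, and two players with the common reward below, so both are potential games. The upper left block is modelled on the UAV game of [1].

|       | $u$ | $v$ | $w$ |
|-------|-----|-----|-----|
| $u$   | 0   | 1   | 0   |
| $v$   | 1   | −3  | 0   |
| $w$   | 0   | 0   | 1   |

First, exact best responses do not suffice at the threshold.

**Example 1** *Allow only $u$ and $v$, and let $x$ be a player's belief that the opponent plays $u$. Action $v$ is a best response exactly when $x\ge4/5$, and $u$ exactly when $x\le4/5$. Hence $(v,u)$ is a $4/5$–dominant strict NE.*

*Define the filter's weight on $u$ as follows. If $x=1/5+3\xi/5$ with $0<\xi<1$, it is $1/5+3\xi'/5$, where $\xi'$ is the Bayes posterior from the prior $\xi$. Otherwise it is $1/2$. From any starting point, $x$ enters the open interval $(1/5,4/5)$ and stays there, after which $\xi$ follows Bayesian belief revision. By Corollary 1, under fixed play both the belief and the output give the true action limiting weight $4/5$. So $\eta=1/5$, and $(v,u)$ is $(1-\eta)$–dominant.*

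*However, $x<4/5$ in all late rounds. With exact best responses, play therefore always ends at $(u,u)$.*

Second, positive probability in part (i) cannot be raised to one, even if convergence to any NE counts as success.

**Example 2** *Allow all three actions. Let the filter put weight $3/4$ on the action observed most often so far, with ties broken in a fixed order, and weight $1/4$ on its successor in the cycle $u\to v\to w\to u$. By the law of large numbers, its limiting error is $\eta=1/4$. The equilibrium $(w,w)$ is strictly $3/4$–dominant.*

*Under $Q_{(u,u)}$, both beliefs tend to $(3/4,1/4,0)$, against which $u$, $v$ and $w$ earn $1/4$, $0$ and $0$. So (3) holds strictly, almost surely, with $(u,u)$ in place of $a^*$. The argument for part (i) shows that every FFP process settles on $(u,u)$ with positive probability, although this profile is not a NE.*

Example 2 also shows that precision alone does not confine the limits of FFP to dominant equilibria.

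## 5 Conclusions

We proved the convergence theorem for filtered fictitious play from one coupling and one compactness argument. The proof uses only two facts about beliefs: they are determined by the observations, and they are accurate to within $\eta$ under constant play. It therefore applies unchanged to any other estimator with these properties. By Example 2, a global convergence theorem for potential games would need further assumptions on the filter. Whether one holds for the Bayes filter is not settled here.
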